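# Limits of Deterministic and Randomized Policies for Stochastic Online Scheduling with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the guarantees of Megow and Vredeveld for the expected total (weighted) completion time can be improved, in the model where a job is revealed once its predecessors are complete. For $n$ jobs of equal weight on one machine, we determine the best guarantee of a deterministic policy for every $n$. It is $\sqrt{n/2}+O(1)$. Gaussian random priorities reduce it to $(1+o(1))\sqrt{n/(2\pi)}\approx0.399\sqrt n$, and we prove a matching lower bound for all randomized priority policies. No randomized policy of any kind has a leading constant below $2/(3\sqrt3)\approx0.385$ if it does not know $n$, or below $3/8$ if it does. The upper bounds hold for independent processing times, with arbitrary distributions in the non-preemptive case and with finite supports in the preemptive case.

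On $m=o(n)$ machines we determine two further leading terms up to a factor $1+\varepsilon$. They are $n/(m+1)$ for randomized policies and arbitrary weights, and $\sqrt{n/(2m)}$ for deterministic policies and equal weights. The latter assumes either bounded coefficients of variation or preemption with processor sharing.

## 1 Introduction

Minimizing the total completion time under precedence constraints is a basic scheduling problem. Megow and Vredeveld [9] studied a version in which processing times are random and a job stays hidden until its predecessors are complete. The scheduler then cannot tell which of the visible jobs holds back many others. For equal weights on one machine, they showed that this ignorance costs a factor of order $\sqrt n$.

Their upper and lower bounds differ by a factor of more than two for deterministic policies, and of more than four for randomized ones. This leaves open whether their policy is optimal, and whether randomization helps at all. We answer both questions.

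### 1.1 Problem definition

There are $m$ identical machines and a partially ordered set $\mathcal J$ of $n\ge m$ jobs. Job $j$ has a weight $w_j\ge0$ and a processing time $P_j\ge0$ with finite mean $\mu_j$. The processing times are independent. As in [9], length zero is allowed, and such a job completes when it is started.

An unfinished job is *available* if all its predecessors are complete. An online policy learns of a job, its weight and its distribution when the job becomes available. It does not know $n$ unless we say so. The objective is $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$.

A policy $\Pi$ has *guarantee* $\rho(n)$ if $\mathbb E[\Pi]\le\rho(n)\,\mathbb E[\mathrm{Opt}]$ on every instance with $n$ jobs. Here Opt is an optimal non-anticipatory policy that knows the instance, and it may preempt in the preemptive problem. The instance is fixed before $\Pi$ makes its random choices.

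A *priority policy* on one machine gives each job a key $\kappa_j$ and repeatedly runs an available job of smallest key to completion, breaking ties by index. The key is a measurable function, the same for all jobs, of the job's distribution and weight, a private random seed and a seed shared by all jobs. The private seeds are independent and identically distributed. The function may depend on $n$.

Let $A_j$ consist of $j$ and all its predecessors. We write
$$\mu(T)=\sum_{k\in T}\mu_k,\qquad \ell_j=\mu(A_j),\qquad \theta_j=\max_{a\in A_j}\kappa_a,\qquad o_j=\mathbb E[C_j^{\mathrm{Opt}}].$$
The parameter $\Delta$ denotes a bound with $\mathrm{Var}[P_j]\le\Delta\mu_j^2$ for all $j$.

### 1.2 Previous work

The priority policy with keys $\mu_j$ is *Shortest Expected Processing Time* (SEPT). Erlebach, Kääb and Möhring [4] analyzed it for deterministic jobs on one machine. They obtained the guarantee $n$ for arbitrary weights and $2\sqrt n$ for equal weights. The closest earlier work is the following, and we know of no published improvement on it.

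**Theorem 1 (Megow and Vredeveld [9]).** *Running SEPT on one of the $m$ machines has guarantee $n$. The lower bounds for deterministic and randomized policies are $(n-1)/m$ and $(n-1)/(m+1)$.*

*For equal weights without preemption, the same policy has guarantee $\sqrt{2mn}$ if $m=1$ or $\Delta\le1$. The two lower bounds become $\frac23\sqrt{n/m}-\frac13$ and $\frac23\sqrt{nm}/(m+1)-\frac13$.*

Megow and Vredeveld also suggest that a Gittins index policy [8, 11] might beat the guarantee $n$ for preemptive stochastic jobs of equal weight. Lassota, Lindermayr, Megow and Schlöter [7] later obtained better ratios by supplying predictions, and a ratio equal to the width of the order without them. For offline stochastic scheduling, the limits of index policies were studied by Eberle et al. [3].

Our problem is related to the search for a hidden vertex in a known graph. Angelopoulos, Dürr and Lidbetter [1] bound the randomized expanding search ratio of a star with $n$ edges by $(n+1)/2$. The weighting of hiding places by their lengths in Theorem 8 is a standard device in such search games.

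### 1.3 Our results

For equal weights on one machine, SEPT is exactly optimal among deterministic policies for the non-preemptive problem (Theorem 4). Dividing its keys by absolute values of independent Gaussians improves the guarantee by a factor tending to $\sqrt\pi$ (Theorem 6). Our main lower bound shows that no priority policy is asymptotically better (Theorem 7). An unrestricted policy that does not know $n$ can lower the leading constant by less than 4% (Theorem 8).

With Gittins indices in place of means, the upper bounds carry over to preemptive jobs with finite supports. For such jobs on one machine, this confirms the suggestion in [9]. Section 3 treats parallel machines.

| setting | lower bound [9] | new lower bound | new upper bound | upper bound [9] |
|---|---|---|---|---|
| $m=1$, $w_j=1$, deterministic | $\frac23\sqrt n$ | $\sqrt{n/2}$ | $\sqrt{n/2}$ | $\sqrt{2n}$ |
| $m=1$, $w_j=1$, randomized priority | $\frac13\sqrt n$ | $\sqrt{n/(2\pi)}$ | $\sqrt{n/(2\pi)}$ | $\sqrt{2n}$ |
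| $m=1$, $w_j=1$, randomized | $\frac13\sqrt n$ | $\frac{2}{3\sqrt3}\sqrt n$ | $\sqrt{n/(2\pi)}$ | $\sqrt{2n}$ |
| any $m$, $w_j=1$, deterministic | $\frac23\sqrt{n/m}$ | $\sqrt{n/(2m)}$ | $(1+\varepsilon)\sqrt{n/(2m)}$ | $\sqrt{2mn}$ |
| any $m$, any $w_j$, randomized | $\frac n{m+1}$ | – | $(1+\varepsilon)\frac n{m+1}$ | $n$ |

Table 1: Leading terms for the non-preemptive problem as $n/m\to\infty$, for any fixed $\varepsilon>0$. The new lower bound in row 3 holds for infinitely many $n$ and assumes that $n$ is unknown. In row 4, the new upper bound assumes $\Delta=O(1)$ and the old one $\Delta\le1$.

## 2 Scheduling jobs with equal weights on a single machine

Let $Z_j$, $j\in\mathcal J$, be independent copies of a positive random variable $Z$, drawn independently of the processing times. We call the priority policy with keys $\mu_j/Z_j$ *$Z$-SEPT*. The choice $Z\equiv1$ gives SEPT. We use the threshold argument of [4, 9] in the following form.

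**Lemma 2.** *If a priority policy processes $k$ before $j$, then $\kappa_k\le\theta_j$.*

*Proof.* When $k$ is chosen, $j$ is unfinished, so some job of $A_j$ is available. ∎

Next we define a preemptive counterpart of $Z$-SEPT. Let $P_j$ have finite support. Take the lower convex hull of the origin and the points
$$\big(\Pr[P_j\le b],\ \mathbb E[\min(P_j,b)]\big),\qquad b\text{ in the support of }P_j.$$
Let $b_1<\dots<b_s$ be the values belonging to its vertices other than the origin, and let $r_1<\dots<r_s$ be its slopes. The $i$-th *quantum* of $j$ runs the job until it completes or has received $b_i$ units in total. The slope $r_i$ is the reciprocal of the Gittins index of that quantum. The policy *$Z$-Gittins* repeatedly runs the next quantum of an available job that minimizes $r_i/Z_j$, breaking ties by job index.

Put $R_j=r_i$ for the least $i$ with $P_j\le b_i$. The height of the hull at $\Pr[P_j\le b]$ is $\mathbb E[R_j\mathbf 1(P_j\le b)]$. Hence, for all $b\ge0$,
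$$\mathbb E[\min(P_j,b)]\ \ge\ \mathbb E[R_j\mathbf 1(P_j\le b)],\tag{1}$$
with equality for $b\in\{b_1,\dots,b_s\}$. The next lemma adapts Weber's prevailing-charge argument [12].

**Lemma 3.** *Fix the precedence order and the weights. Suppose that $Z$-SEPT has guarantee $\rho$ for all deterministic processing times. Then it has guarantee $\rho$ for the non-preemptive stochastic problem, and $Z$-Gittins has guarantee $\rho$ for the preemptive problem with finite supports.*

*Proof.* In the non-preemptive case put $R_k=\mu_k$. Consider any policy, and let $D_{kj}$ be the processing that $k$ has received when $j$ completes. We claim that
$$\mathbb E[D_{kj}]\ \ge\ \mathbb E\big[R_k\mathbf 1(k=j\text{ or }k\text{ completes before }j)\big],\tag{2}$$
with equality for the two policies of the lemma. Without preemption, the event in (2) is decided when $k$ starts. It is therefore independent of $P_k$, and equality holds.

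With preemption, condition on all random choices and all processing times except $P_k$. The runs for two values of $P_k$ agree until $k$ completes in one of them. Consider the run in which $P_k$ takes its largest value. If $k$ is not started before $j$ completes, then both sides of (2) vanish. Otherwise let $b$ be the value of $D_{kj}$ in this run. Then $D_{kj}=\min(P_k,b)$ in every run, and the event in (2) implies $P_k\le b$. So (1) gives (2). For $Z$-Gittins, $b$ is the end of a quantum and the event equals $\{P_k\le b\}$, so equality holds.

Multiply (2) by $w_j$ and sum. The expected cost of any policy is at least the expected cost of its completion order under the lengths $R$. For our two policies, which never idle, these quantities are equal. In particular, $\mathbb E[\mathrm{Opt}]$ is at least the expected optimum of the deterministic instance $R$.

It remains to see that our policies complete the jobs in the order that $Z$-SEPT chooses for the instance $R$. This is clear without preemption. Under $Z$-Gittins, the current key of a job $k$ never exceeds $R_k/Z_k$, and it equals this value in the quantum in which $k$ completes. So the next job to complete minimizes $R_k/Z_k$ among the available jobs, with ties broken by index. Now apply the hypothesis to each realization of $R$. ∎

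All our lower bounds use deterministic processing times. They have some initial jobs without predecessors, and a hidden chain of jobs of length zero. The *blind run* of a policy is the run in which nothing is revealed before all initial jobs are complete. The true run agrees with it until the chain appears.

### 2.1 Deterministic policies

**Theorem 4.** *For equal weights on one machine, let*
$$\rho_n=\max_{1\le k\le n}\frac{k(k+1)/2+k(n-k)}{k(k+1)/2+(n-k)}=\sqrt{n/2}+O(1).$$
*SEPT has guarantee $\rho_n$ without preemption. The Gittins policy ($Z\equiv1$) has guarantee $\rho_n$ with preemption and finite supports. No deterministic policy has a smaller guarantee, even if it may preempt and knows $n$.*

*Proof.* By Lemma 3 we may assume deterministic lengths $p_j$. Given $x\ge0$, call $j$ *long* if $p_j>x$ and *short* otherwise. The cost of any order is
$$\int_0^\infty\sum_j\#\{\text{long jobs up to and including }j\}\,dx.$$
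Fix $x$ with $k\ge1$ long jobs, and let $z\le n-k$ short jobs have a long predecessor. The long jobs contribute $k(k+1)/2$ to the integrand in every order. Each of the $z$ jobs contributes at most $k$ under SEPT and at least $1$ under Opt. By Lemma 2, the other short jobs contribute nothing under SEPT. The ratio of the integrands is thus at most
$$\frac{k(k+1)/2+kz}{k(k+1)/2+z}.$$
This is non-decreasing in $z$, and so it is at most $\rho_n$.

For the lower bound we use the instance of [9] with the best choice of $k$. Take $k$ unit jobs, and hide a chain of $n-k$ jobs behind the one that completes last in the blind run. The policy pays at least $k(k+1)/2+k(n-k)$. Processing that job first costs $k(k+1)/2+(n-k)$.

Finally, the $k$-th ratio equals $k(2n-k+1)/(k^2-k+2n)$. It is at most $2n/(2\sqrt{2n}-1)=\sqrt{n/2}+O(1)$, and it is at least $\sqrt{n/2}-O(1)$ for $k=\lceil\sqrt{2n}\rceil$. ∎

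### 2.2 Randomized policies

The upper and the lower bound for priority policies rest on the same functions,
$$f(x)=\frac2\pi\,x\arctan\frac1x,\qquad g(x)=f'(x),\qquad \varphi(x)=\frac4{\pi(1+x^2)^2}\qquad(x>0).$$

**Lemma 5.** *The function $\varphi$ is a probability density with tail function $g$. The measure $x\varphi(x)\,dx$ has mass $2/\pi$ and is invariant under $x\mapsto1/x$. Moreover, $\int_0^\infty g^2=1/\pi$.*

*Proof.* We have $g(x)=\frac2\pi\big(\arctan\frac1x-\frac x{1+x^2}\big)$, so $g(0)=1$, $g(\infty)=0$ and $g'=-\varphi$. The mass and the invariance follow from the substitutions $u=x^2$ and $u=1/x$. Integration by parts gives $\int g^2=\int\frac{f(x)}x\,x\varphi(x)\,dx$. The values of $f(x)/x$ at $x$ and at $1/x$ add up to one, so this integral is half the mass. ∎

We also need an elementary inequality. Let $V=\sum_jo_j$, let $B$ be any set of $r$ jobs, and let $\beta=\sum_{j\in B}o_j$. Applying Cauchy–Schwarz inside and outside $B$ gives
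$$\sum_j\sqrt{\beta o_j}\ \le\ \sqrt r\,\beta+\sqrt{n\beta(V-\beta)}\ \le\ \Big(\sqrt r+\frac{\sqrt n}2\Big)V.\tag{3}$$

**Theorem 6.** *Let $Z$ be the absolute value of a standard Gaussian. For equal weights on one machine without preemption, $Z$-SEPT has guarantee*
$$\sqrt{\frac n{2\pi}}+2n^{1/3}+2.$$
*$Z$-Gittins has the same guarantee with preemption and finite supports.*

*Proof.* By Lemma 3 we may assume deterministic lengths $p_j=\mu_j$. Fix a job $j$. If $\ell_j=0$, then $C_j=0$ by Lemma 2, so let $\ell_j>0$.

The tail function of $Z$ is log-concave and equals one at zero. Hence, for all $y>0$,
$$\Pr[\theta_j<y]=\prod_{a\in A_j}\Pr[Z>p_a/y]\ \ge\ \Pr[Z>\ell_j/y].$$
So $\theta_j$ is stochastically dominated by $\ell_j/Z$. For $k\notin A_j$, it is also independent of $Z_k$. Rotational symmetry of the planar Gaussian gives $\Pr[Z/Z_k\le t]=\frac2\pi\arctan t$. By Lemma 2, every $k\notin A_j$ with $p_k>0$ therefore satisfies
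$$p_k\Pr[k\text{ before }j]\ \le\ \frac2\pi\,p_k\arctan\frac{\ell_j}{p_k}\ =\ \int_0^{p_k}g(x/\ell_j)\,dx.\tag{4}$$

Let $B$ consist of the $r=\lceil n^{2/3}\rceil$ longest jobs, and let $S=\mathcal J\setminus B$. In any order, each of the last $r$ jobs completes no earlier than $\mu(S)$. Thus $\mu(S)\le V/r$.

Let $N(x)$ be the number of jobs in $B$ that are longer than $x$. Then
$$\int_0^\infty N(x)^2\,dx=\sum_{k,l\in B}\min(p_k,p_l)\ \le\ 2\beta,$$
because $\beta$ counts the length of each job of $B$, and for each pair in $B$ the length of the earlier job. By Cauchy–Schwarz and Lemma 5, the right-hand sides of (4), summed over $B$, give
$$\int_0^\infty N(x)\,g(x/\ell_j)\,dx\ \le\ \sqrt{2\beta\ell_j/\pi}.$$
We count the jobs in $A_j\cup S$ in full and use $\ell_j\le o_j$. This yields
$$\mathbb E[C_j]\ \le\ o_j+V/r+\sqrt{2\beta o_j/\pi}.$$
By (3), the sum over $j$ is at most $\big(1+n/r+\sqrt{2r/\pi}+\sqrt{n/(2\pi)}\big)V$. Since $n/r\le n^{1/3}$ and $\sqrt r\le n^{1/3}+1$, the theorem follows. ∎

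The Cauchy–Schwarz step is tight when $N(x)$ is proportional to $g(x/\ell_j)$. Our lower bound uses exactly this profile, at a random scale.

**Theorem 7.** *For equal weights on one machine, every randomized priority policy has guarantee at least $\sqrt{n/(2\pi)}-O(1)$, even if its keys depend on $n$.*

*Proof.* Let $n$ be large and $k=\lceil\sqrt{2\pi n}\rceil$. Draw $\ln Y$ uniformly from $[0,n]$, and draw $X_1,\dots,X_k$ independently with density $\varphi$. The initial jobs are a special job of length $Y$ and $k$ jobs of lengths $YX_1,\dots,YX_k$, indexed in uniformly random order. A chain of $n-k-1$ jobs is hidden behind the special job.

A guarantee $\rho$ holds for each outcome of this experiment, and so
$$\mathbb E[\Pi/Y]\ \le\ \rho\,\mathbb E[\mathrm{Opt}/Y].\tag{5}$$

One feasible order starts with the special job, continues with the chain, and ends with the other jobs by increasing length. Lemma 5 gives $\mathbb E[X_1]=2/\pi$ and $\mathbb E[\min(X_1,X_2)]=\int g^2=1/\pi$. Hence
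$$\mathbb E[\mathrm{Opt}/Y]\ \le\ n+\frac{2k}\pi+\binom k2\frac1\pi=2n+O(\sqrt n).$$

Consider two initial jobs of lengths $x$ and $y$. Let $q(x,y)$ be the probability that the first has the smaller key, plus half the probability of a tie. The indices are random, so this is the probability that the first job is processed earlier. It does not depend on the other jobs, and $q(x,y)+q(y,x)=1$.

Put $a(x)=\mathbb E[q(Yx,Y)]$. Then $a(1/x)=\mathbb E[q(Y',Y'x)]$ with $Y'=Y/x$. The total variation distance between $Y$ and $Y'$ is at most $|\ln x|/n$, so
$$a(x)+a(1/x)\ \ge\ 1-|\ln x|/n.$$
We integrate this against the invariant measure of Lemma 5. As $\int|\ln x|\,x\varphi(x)\,dx$ is finite, we obtain
$$\mathbb E[X_1a(X_1)]=\frac12\int_0^\infty\big(a(x)+a(1/x)\big)\,x\varphi(x)\,dx\ \ge\ \frac1\pi-O(1/n).$$
Every job of the chain waits for all jobs that are processed before the special one. Therefore
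$$\mathbb E[\Pi/Y]\ \ge\ (n-k-1)\,k\,\Big(\frac1\pi-O(1/n)\Big)=\frac{nk}\pi-O(n).$$
Now (5) gives $\rho\ge k/(2\pi)-O(1)$, as claimed. ∎

An unrestricted policy can inspect all initial jobs and infer the scale. The next theorem shows that this is worth very little.

**Theorem 8.** *Let $\Pi$ be any randomized policy, preemptive or not, with guarantee $\rho(n)$ for equal weights on one machine.*

*(a) If $\Pi$ does not know $n$, then $\limsup_{n\to\infty}\rho(n)/\sqrt n\ge2/(3\sqrt3)$.*

*(b) Even if $\Pi$ knows $n$, we have $\rho(n)\ge(3/8-o(1))\sqrt n$.*

*Proof.* Take initial jobs of lengths $p_1\le\dots\le p_k$, and let $Q=\sum_i(k-i+1)p_i$. Let $c_i$ be the expected completion time of job $i$ in the blind run. A completion time is at least the total length of the jobs completed by then, so
$$\sum_ip_ic_i\ \ge\ \frac12\Big(\sum_ip_i\Big)^2.\tag{6}$$
Hide a chain of $n-k$ jobs behind job $i$. Processing job $i$, then the chain, and then the rest by increasing length shows the second of the two bounds
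$$\mathbb E[\Pi]\ge(n-k)c_i,\qquad \mathrm{Opt}\le np_i+Q.\tag{7}$$

(a) Let $p_i=i^2$ and $k\to\infty$, so that $Q=(1/12+o(1))k^4$. By (6), some $i$ satisfies
$$\frac{c_i}i\ \ge\ \frac{(\sum_hh^2)^2}{2\sum_hh^3}=\Big(\frac29+o(1)\Big)k^2.$$
The blind run does not depend on $n$, so we may now choose $n=\lceil Q/i^2\rceil$. Then $n=\Omega(k^2)$, $\mathrm{Opt}\le2ni^2$, and $i\sqrt n=(1+o(1))\sqrt Q$. By (7),
$$\frac{\rho(n)}{\sqrt n}\ \ge\ (1-o(1))\frac{c_i}{2i\sqrt Q}\ \ge\ \frac{\sqrt{12}}9-o(1)=\frac2{3\sqrt3}-o(1).$$

(b) Let $p_i=i$ and $k=\lceil2\sqrt n\rceil$. Choose $i$ with probability proportional to $p_i$. By (6) and (7), the average cost of $\Pi$ is at least $(n-k)k^2/4\ge(1-o(1))n^2$. The average optimum is at most $(1+o(1))(2nk/3+k^3/6)=(8/3+o(1))n^{3/2}$. ∎

## 3 Scheduling jobs on parallel machines

With several machines, a job with a large key may occupy a machine just before more urgent jobs appear. We limit this by deliberate idle time, an idea that goes back to Chekuri et al. [2].

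Fix $\delta\in(0,1]$ and the keys $\kappa_j=\mu_j/Z_j$. Let $I(t)$ be the total time in $[0,t]$ during which at least one machine is idle. The non-preemptive policy *Delay* starts an available, unstarted job $j$ whenever a machine is idle and $\kappa_j\le\delta I(t)$. It prefers smaller keys, and it does not need to know $n$.

Let $\Lambda_j$ be the realized length of a longest chain ending in $j$. Whether or not Opt may preempt,
$$\max_{a\in A_j}\mu_a\le\mathbb E[\Lambda_j]\le o_j,\qquad \ell_j\le m\,o_j.\tag{8}$$

**Lemma 9.** *Under Delay, every job $j$ satisfies*
$$\mathbb E[C_j]\ \le\ \frac{\mathbb E[\theta_j]}\delta+o_j+\frac1m\sum_k\mu_k\Pr[\kappa_k\le\theta_j+\delta\Lambda_j].$$

*Proof.* As in Graham's analysis [5], build a chain backwards from $j$ by always moving to a predecessor that completes last. At every time before $C_j$, some job of this chain is available. Once $I(t)\ge\theta_j/\delta$, that job is running whenever a machine is idle. Hence $I(C_j)\le\theta_j/\delta+\Lambda_j$.

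Let $E_k$ be the event that $k$ is started before $j$ completes. Then $m(C_j-I(C_j))\le\sum_kP_k\mathbf 1(E_k)$. The event $E_k$ is decided when $k$ starts, so it is independent of $P_k$. It implies $\kappa_k\le\delta I(C_j)\le\theta_j+\delta\Lambda_j$. Take expectations and use (8). ∎

### 3.1 Arbitrary weights

We show that the randomized lower bound in Theorem 1 has the right leading term. The keys are a form of the familiar exponential clocks.

**Theorem 10.** *Let $0<\varepsilon\le1$, $\delta=\varepsilon^2$ and $\Pr[Z>z]=\exp(-z^{m+1})$. For arbitrary weights and distributions, with or without preemption, Delay has guarantee*
$$(1+6\varepsilon)\frac n{m+1}+\frac5{\varepsilon^2}.$$

*Proof.* Put $\alpha=m+1$. By (8), $\sum_{a\in A_j}\mu_a^\alpha\le m\,o_j^\alpha$. We have $\Pr[\theta_j<y]=\exp(-\sum_{a\in A_j}\mu_a^\alpha/y^\alpha)$, so $\theta_j$ is stochastically dominated by $m^{1/\alpha}o_j/Z$. In particular,
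$$\mathbb E[\theta_j]\le m^{1/\alpha}\,\Gamma(1-1/\alpha)\,o_j\le e^{1/e}\sqrt\pi\,o_j\le3o_j.$$

Let $k\notin A_j$ with $\mu_k>0$, and put $u=(1+\varepsilon)o_j$. The variables $Z^\alpha$ and $Z_k^\alpha$ are independent and exponential, so
$$\mu_k\Pr[\kappa_k\le(1+\varepsilon)\theta_j]\ \le\ \frac{\mu_k\,m\,u^\alpha}{m\,u^\alpha+\mu_k^\alpha}\ \le\ \frac m{m+1}\,u.$$
The last step uses the inequality of arithmetic and geometric means, $mu^\alpha+\mu_k^\alpha\ge(m+1)u^m\mu_k$.

If $(1+\varepsilon)\theta_j<\kappa_k\le\theta_j+\delta\Lambda_j$, then $\delta\Lambda_j\ge\varepsilon\kappa_k/2$, that is, $\mu_k\le2\varepsilon Z_k\Lambda_j$. The variables $Z_k$ and $\Lambda_j$ are independent, and $\mathbb E[Z_k]=\Gamma(1+1/\alpha)\le1$. By Markov's inequality, this event has probability at most $2\varepsilon o_j/\mu_k$.

Each $k\notin A_j$ thus contributes at most $(\frac m{m+1}+3\varepsilon)o_j$ to the sum in Lemma 9. The jobs in $A_j$ contribute at most $\ell_j\le mo_j$ together. Therefore
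$$\mathbb E[C_j]\le\Big(\frac n{m+1}+\frac{3\varepsilon n}m+\frac3{\varepsilon^2}+2\Big)o_j.$$
Use $1/m\le2/(m+1)$, multiply by $w_j$ and sum. ∎

### 3.2 Equal weights

We use the following weakened form of a known bound, which is also stated as Lemma 7 in [9].

**Lemma 11 (Möhring, Schulz and Uetz [10]).** *Let $T$ be a set of jobs with $\mathrm{Var}[P_j]\le\Delta\mu_j^2$, indexed by non-decreasing mean. Every non-preemptive, non-anticipatory policy on $m$ machines satisfies*
$$\sum_{j\in T}\mathbb E[C_j]\ \ge\ \frac1m\sum_{j\in T}\ \sum_{k\in T,\,k\le j}\mu_k-\frac\Delta2\,\mu(T).$$

The lemma applies to every subset $T$ of an instance, since a policy for $T$ can simulate the other jobs.

For the preemptive problem we use the classical rule *Shortest Elapsed Time First* (SETF); see, e.g., [6]. It gives the machines to the available jobs that have received the least processing. Tied jobs share the remaining capacity equally, each at rate at most one.

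**Theorem 12.** *Let all weights be equal.*

*(a) Without preemption, and with $\mathrm{Var}[P_j]\le\Delta\mu_j^2$ for all $j$, Delay with $Z\equiv1$ has guarantee*
$$\sqrt{\frac{(1+\delta)n}{2m}}+\frac1\delta+O\big((1+\Delta)(n/m)^{1/3}\big).$$

*(b) With preemption and processor sharing, SETF has guarantee $\sqrt{n/(2m)}+O((n/m)^{1/3})$ for arbitrary distributions.*

*Proof.* (a) Let $B$ consist of the $r=\lceil n^{2/3}m^{1/3}\rceil$ jobs of largest mean, and let $S=\mathcal J\setminus B$. Define $V$ and $\beta$ as for (3). For $T=\mathcal J$, the double sum in Lemma 11 is at least $r\mu(S)$. Since $\mu(\mathcal J)\le V$, we get $\mu(S)/m\le(1+\Delta/2)V/r$.

For $y>0$, let $T=\{k\in B:\mu_k\le y\}$ and $W=\mu(T)$. The double sum is now at least $\sum_{k\le j}\mu_k\mu_j/y\ge W^2/(2y)$. Lemma 11 gives $W^2\le2m\beta y+m\Delta yW$, and hence
$$W/m\le\sqrt{2\beta y/m}+\Delta y.$$
This also holds for $y=0$. We apply it in Lemma 9 with $y=\theta_j+\delta\Lambda_j$, whose mean is at most $(1+\delta)o_j$ by (8). Jensen's inequality yields
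$$\mathbb E[C_j]\le\Big(\frac1\delta+1+2\Delta\Big)o_j+\Big(1+\frac\Delta2\Big)\frac Vr+\sqrt{\frac{2(1+\delta)\beta o_j}m}.$$
Sum over $j$ and use (3). Both $n/r$ and $\sqrt{r/m}$ are $O((n/m)^{1/3})$, which proves (a).

(b) Fix a realization $p$. Define $o_j,V,B,S,\beta$ as in (a), but for this deterministic instance and an optimal preemptive schedule of it. Consider the chain from the proof of Lemma 9 in the SETF schedule. Its available job has length at most $o_j$. Either that job runs at rate one, or all machines work on jobs that have received at most $o_j$ units. Thus
$$C_j\le o_j+\frac1m\sum_k\min(p_k,o_j).$$
In any schedule, the $i$-th completion time within a set of jobs is at least $1/m$ times the sum of its $i$ smallest lengths. So the inequality of Lemma 11 holds here with $\Delta=0$, and it remains true if the lengths on its right-hand side are truncated at $y$. As in (a), we obtain
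$$\frac1m\sum_{k\in S}p_k\le\frac Vr,\qquad \frac1m\sum_{k\in B}\min(p_k,y)\le\sqrt{\frac{2\beta y}m}.$$
Hence $C_j\le o_j+V/r+\sqrt{2\beta o_j/m}$, and (3) proves the bound for this realization. Taking expectations finishes the proof. ∎

The instances of [9], with a different number of initial jobs, show that the leading constant is best possible.

**Theorem 13.** *Let all weights be equal and $n/m\to\infty$. Every deterministic policy, preemptive or not, has guarantee at least $(1-o(1))\sqrt{n/(2m)}$. For randomized policies the bound holds with an additional factor $m/(m+1)$.*

*Proof.* Take $k=\lceil\sqrt{2mn}\rceil=o(n)$ unit jobs, and hide a chain of $n-k$ jobs behind at most $m$ of them. Processing these predecessors first costs at most $n+\sum_{i\le k}\lceil i/m\rceil=(2+o(1))n$.

In the blind run, the $i$-th completion occurs no earlier than $i/m$. Against a deterministic policy, let the last job precede the chain. The policy then pays at least $(n-k)k/m$.

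Against a randomized policy, choose $m$ predecessors uniformly at random. The last of them has expected position $m(k+1)/(m+1)$ in the blind run, so the policy pays at least $(n-k)k/(m+1)$ on average. Dividing by $(2+o(1))n$ gives both bounds. ∎

## 4 Conclusion

For equal weights on one machine, the guarantee $\sqrt{2n}$ of Megow and Vredeveld can be improved asymptotically by a factor of exactly $2$ with deterministic policies, and by exactly $2\sqrt\pi$ with randomized priority policies.

We have not determined the optimal constant for unrestricted randomized policies. When $n$ is unknown, it lies between $2/(3\sqrt3)\approx0.385$ and $1/\sqrt{2\pi}\approx0.399$. By the proof of Theorem 7, a better policy would have to let the relative order of two initial jobs depend on the other jobs. For fixed $m\ge2$, under the assumptions of Theorem 12 with $\Delta=O(1)$, our bounds determine the randomized constant only up to the factor $(m+1)/m$.
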